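# Sparse Versions of the Kolmogorov-Arnold Representation Theorem: a Coupling Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kolmogorov-Arnold representation theorem writes every continuous function of $d$ variables as a sum of $2d+1$ terms, each containing a fixed inner function of every variable. Sparse Kolmogorov-Arnold networks set some of these $2d^2+d$ inner functions to zero. This paper asks which of them can be zero while the theorem stays true. We show that one can always be deleted, and that for $d\neq3$ at least $2d^2$ are needed, however many terms are used. When $2d$ terms contain all the variables, we give a necessary and sufficient condition on the remaining terms. It implies that an interaction model of order $r$ can replace one term of the theorem exactly when $r\ge\lfloor d/2\rfloor$. If all functions of $d-1$ variables are allowed, only $\lfloor 3d/2\rfloor+1$ terms need contain all the variables, and this number is exact for generic increasing inner functions. For $d=2$ we classify all sparsity patterns. In particular, every continuous function of two variables is an additive function plus three Kolmogorov terms.

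**Keywords:** Additive models, coupling, interaction models, Kolmogorov-Arnold networks, sparsity, superposition of functions.
**JEL classification:** C14, C45, C65.

## 1 Introduction

Kolmogorov-Arnold networks (KANs) draw their motivation from the Kolmogorov-Arnold representation theorem (KART). To use them with many covariates, Abdurahman (2026, Assumption K.3(a)) restricts the target function to the form

$$f(x)=\sum_{i=1}^{m}\Phi_i\Big(\sum_{j\in J_i}\phi_{ij}(x_j)\Big), \tag{1}$$

with few terms and small index sets $J_i$. That paper describes the assumption as a sparse version of the KART, and places it between generalized additive models (GAMs) and deep networks. Indeed, (1) is a GAM when every $J_i$ is a singleton. It is the KART when $m=2d+1$ and every term is *full*, meaning that $J_i=\{1,\dots,d\}$.

This raises the question of where, between these extremes, the assumption becomes a theorem. For which index sets can the inner functions $\phi_{ij}$ be fixed so that every continuous $f$ has the form (1)? It is known that $2d+1$ terms are necessary. That fact says nothing about which variables each term must contain, or whether lower-order terms can do the work of full ones.

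Our first result is that no representation of this kind is very sparse. For $d\ne3$, each variable must enter at least $2d$ terms, so Kolmogorov's count of inner functions is asymptotically optimal. His representation is nevertheless not minimal. We show that $2d$ full terms and some further terms represent everything if and only if, for every partition of the variables into blocks of size at least two, one of the further terms meets every block. One inner function of the KART is therefore always redundant, and a GAM can replace a full term precisely when $d\le3$. With enough lower-order terms, about a quarter of the full terms can be removed.

The usual proof of the KART needs a strict majority of the $2d+1$ terms to behave well at every point, so it has no term to spare. We argue by duality instead. If representation fails, there is a random point that has a partner of opposite sign on each of its level sets. Each such coincidence uses up a coordinate of one of the two points. Because the inner sums are additive, a coordinate used in this way also determines other coordinates of its point, and this is what the lower-order terms exploit.

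### 1.1 Related Literature

The KART is due to Kolmogorov (1957). Lorentz (1962) and Sprecher (1965) reduce the number of *distinct* functions in it, and Maiti et al. (2024) use such a version to build approximating networks with $O(d)$ shared parameters. In these versions every variable still enters every term. Hedberg (1971) and Kahane (1975) prove the theorem by a Baire category argument, the latter for increasing inner functions. Our Lemma 3 is their staircase construction, with a slightly stronger conclusion.

The closest earlier work concerns the number of terms. Doss (1963) shows that four terms with fixed monotone inner functions do not suffice when $d=2$. Sternfeld (1985) proves that $2d$ terms never suffice for $d\ge2$, even if the inner sums are replaced by arbitrary continuous functions; Levin (1990) gives a shorter proof. Our lower bounds apply Sternfeld's theorem to blocks of variables. The duality in Lemma 1 is from Sternfeld (1978). Pairing points of opposite sign along level sets is also his device for lower bounds, and we use a random version of it to prove upper bounds. The six-point configuration that appears below is the Thomsen figure, familiar from additive utility theory (Debreu, 1960).

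In the KAN literature, Liu et al. (2024) and Abdurahman (2026) prune edges by regularization, and Ismailov (2026) studies which edge functions give universal approximation. Stone (1994) studies estimation in interaction models. We are not aware of an earlier study of which index sets in (1) preserve exact representation.

Section 2 gives the definitions. Section 3 states the results, Section 4 relates them to sparse KANs, and Section 5 lists what remains open. The Appendix contains the proofs of the theorems.

## 2 Sparse Kolmogorov-Arnold Representations

Throughout, $d\ge2$ and $[d]=\{1,\dots,d\}$. We write $x_S$ for the coordinates of $x$ in $S$, and $x_{-l}$ for all coordinates other than $x_l$. For a signed measure $\mu$, the total variation norm is $\|\mu\|$ and the image under a map $h$ is $h_*\mu$.

**Definition 1 (Basic Family):** Continuous maps $h_1,\dots,h_M$ from a cube into Euclidean spaces are *basic* if every continuous real function on the cube equals $\sum_a g_a\circ h_a$ for some continuous functions $g_a$.

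We use two published results.

**Kolmogorov (1957):** For every $n\geq1$ there is a basic family on $[0,1]^n$ consisting of $2n+1$ functions of the form $\sum_{j\le n}\phi_{ij}(x_j)$.

**Sternfeld (1985):** For $n\ge2$, no family of $2n$ continuous real functions on $[0,1]^n$ is basic.

### 2.1 Sparsity Patterns

A *pattern* is a list $J_1,\dots,J_m$ of nonempty subsets of $[d]$, with repetitions allowed. A *system* for the pattern is a collection $\phi=(\phi_{ij})_{i\le m,\,j\in J_i}$ of continuous functions on $[0,1]$. It has $\sum_i|J_i|$ inner functions, and its inner sums are

$$u_i(x)=\sum_{j\in J_i}\phi_{ij}(x_j).$$

We call the system basic if $u_1,\dots,u_m$ are basic on $[0,1]^d$.

**Definition 2 (Universal Pattern):** A pattern is *universal* if it has a basic system.

As in the KART, the inner functions are fixed in advance and only the outer functions depend on $f$.

**Example 1 (Interaction Models):** By Kolmogorov's theorem, $2|S|+1$ copies of a set $S$ produce every continuous function $g_S(x_S)$. Adding an interaction model $\sum_{|S|\le r}g_S(x_S)$ to (1) therefore amounts to enlarging the pattern. The case $r=1$ is a GAM.

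### 2.2 Generic Systems and Key Quantities

The systems whose inner functions are all nondecreasing form a complete metric space under uniform convergence. Following Kahane, we say that a property holds for *quasi-all increasing systems* if it holds on a dense $G_\delta$ subset of this space. A pattern is *generically universal* if quasi-all of its increasing systems are basic.

Let $E(d)$ be the least number of inner functions in a universal pattern, and let $F(d)$ be the least number of full terms. Let $E^\uparrow(d)$ and $F^\uparrow(d)$ be the same minima over generically universal patterns. The KART gives $E(d)\le 2d^2+d$ and $F(d)\le2d+1$.

A partition of $[d]$ is *admissible* if each of its blocks has at least two elements.

## 3 Theoretical Results

### 3.1 Necessary Conditions

**Theorem 1 (Necessary Conditions):** Every universal pattern has the following properties.

(i) For each admissible partition, at least $2d+1$ of the sets $J_i$ meet every block.

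(ii) If $d\neq3$, each variable belongs to at least $2d$ of the sets $J_i$. Hence $E(d)\ge2d^2$.

(iii) At least $2\lfloor d/2\rfloor+1$ terms are full.

The theorem assumes nothing about the inner functions beyond continuity, and the number of terms is unrestricted. The proof multiplies together obstructions found on separate blocks of variables.

### 3.2 Patterns with $2d$ Full Terms

Once $2d$ terms are full, condition (i) is also sufficient.

**Theorem 2 (Partition Criterion):** Suppose that $J_1=\dots=J_{2d}=[d]$. The following are equivalent.

(a) The pattern is universal.

(b) The pattern is generically universal.

(c) For every admissible partition, some $J_i$ with $i>2d$ meets every block.

The proof shows that an obstruction to $2d$ full terms must use up every coordinate. This forces the variables to split into blocks in which each coordinate determines the others.

The set $[d-1]$ meets every block of size at least two, which gives the first corollary.

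**Corollary 1 (A Redundant Inner Function):** For quasi-all increasing systems, every continuous $f$ on $[0,1]^d$ can be written as

$$f(x)=\sum_{i=1}^{2d}\Phi_i\Big(\sum_{j=1}^{d}\phi_{ij}(x_j)\Big)+\Phi_{2d+1}\Big(\sum_{j=1}^{d-1}\phi_{2d+1,j}(x_j)\Big).$$

In particular, the bound of $2d$ terms per variable in Theorem 1(ii) cannot be raised.

The largest number of blocks in an admissible partition is $\lfloor d/2\rfloor$. Together with Example 1, this gives an exact threshold.

**Corollary 2 (Interaction Threshold):** There are continuous $\phi_{ij}$ such that every continuous $f$ on $[0,1]^d$ has the form

$$f(x)=\sum_{|S|\le r}g_S(x_S)+\sum_{i=1}^{2d}\Phi_i\Big(\sum_{j=1}^d\phi_{ij}(x_j)\Big),$$

with continuous $g_S$ and $\Phi_i$, if and only if $r\ge\lfloor d/2\rfloor$.

### 3.3 Patterns with Fewer Full Terms

**Theorem 3 (Reduced Representation):** Let $k=\lfloor3d/2\rfloor+1$. For quasi-all increasing systems, every continuous $f$ on $[0,1]^d$ can be written as

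$$f(x)=\sum_{l=1}^d g_l(x_{-l})+\sum_{i=1}^{k}\Phi_i\Big(\sum_{j=1}^d\phi_{ij}(x_j)\Big)$$

with continuous $g_l$ and $\Phi_i$.

In Kahane's setting, neither this result nor Corollary 1 can be improved.

**Theorem 4 (Exact Generic Counts):** We have

$$F^\uparrow(d)=\lfloor3d/2\rfloor+1\quad\text{for all } d,\qquad E^\uparrow(d)=2d^2+d-1\quad\text{for } d\ne3.$$

If a pattern falls below either count, its increasing systems fail to be basic on an open dense set.

The case $d=3$ is a true exception. Its only admissible partition has one block, so by Theorem 2 six full terms and one singleton suffice. That pattern has 19 inner functions.

For two variables, the obstruction behind Theorem 4 disappears when one inner function is made decreasing. This yields a complete classification.

**Theorem 5 (Two Variables):** There are continuous, strictly monotone $\phi_{ij}$ such that every continuous $f$ on $[0,1]^2$ can be written as

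$$f(x,y)=g_1(x)+g_2(y)+\sum_{i=1}^3\Phi_i\big(\phi_{i1}(x)+\phi_{i2}(y)\big)$$

with continuous $g_1,g_2,\Phi_i$. Consequently, a pattern with $d=2$ is universal if and only if its number of full terms plus its number of distinct singletons is at least five. In particular, $E(2)=8$ and $F(2)=3$.

## 4 Implications for Sparse KANs

Table 1 compares the KART with our bounds. The rows are optimized separately.

**Table 1: Counts for Universal Patterns, $d\ge4$**

| Quantity | KART | Necessary | Sufficient |
|---|---|---|---|
| Terms containing a given variable | $2d+1$ | $2d$ | $2d$ |
| Inner functions | $2d^2+d$ | $2d^2$ | $2d^2+d-1$ |
| Full terms | $2d+1$ | $2\lfloor d/2\rfloor+1$ | $\lfloor3d/2\rfloor+1$ |

The second row shows that widening a two-layer KAN cannot make a universal first layer sparse. Corollary 2 shows that main effects and interactions of any fixed order save no full term once $d$ is large.

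**Remark:** In a trained KAN the inner functions depend on the target, so Theorem 1 does not apply. A weaker quadratic bound survives, by the subfunction argument of Nechiporuk (1966). Suppose that $f(x)=\sum_{p=1}^d(\sum_j x_j^p)^2$ has the form (1), and that $x_j$ enters $q$ terms. The function $t\mapsto f(t,x_{-j})-f(0,x_{-j})$ determines the first $d$ power sums of $x_{-j}$. It therefore determines $x_{-j}$ on the open set where these coordinates are strictly increasing. It also depends on $x_{-j}$ only through $q$ continuous partial inner sums. Invariance of domain gives $q\ge d-1$, so at least $d(d-1)$ inner functions are needed.

## 5 Conclusion

The two-layer representation of Kolmogorov has a redundant inner function in every dimension, yet its number of inner functions is optimal to leading order. Lower-order interactions begin to replace full terms at order $\lfloor d/2\rfloor$, and at order $d-1$ they replace about a quarter of them.

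We have not determined $E(d)$ or $F(d)$ for $d\ge3$. The gaps in Table 1 are closed for generic increasing systems, but Theorem 5 shows that other systems can do better. The number of full terms needed at interaction orders between $\lfloor d/2\rfloor$ and $d-1$ is also open. Our lower bounds concern the two-layer form (1) only.

## A Appendix

### A.1 Duality and Products

**Lemma 1 (Sternfeld, 1978):** The maps $h_1,\dots,h_M$ fail to be basic if and only if, for every $\delta>0$, there is a signed Borel measure $\mu$ with $\|\mu\|=1$ and $\|h_{a*}\mu\|\le\delta$ for all $a$.

**Proof:** Consider the operator $(g_a)\mapsto\sum_a g_a\circ h_a$, where $g_a$ is continuous on the compact range of $h_a$. Its adjoint is $\mu\mapsto(h_{a*}\mu)$. A bounded operator between Banach spaces is onto if and only if its adjoint is bounded below. ∎

Fix a system. For a block $A\subset[d]$, put $u_i^A=\sum_{j\in J_i\cap A}\phi_{ij}(x_j)$. Say that $A$ *absorbs* a set of terms if their functions $u_i^A$, together with a constant function, are not basic on $[0,1]^A$.

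**Lemma 2 (Products):** Suppose that $[d]$ is partitioned into blocks, that every term is assigned to a block, and that each block absorbs the terms assigned to it. Then the system is not basic.

**Proof:** For each block $A$, Lemma 1 gives $\mu_A$ of norm one with $\|(u_i^A)_*\mu_A\|\le\delta$ for the terms assigned to $A$. The product $\mu$ of these measures has norm one. Since $u_i=\sum_Au_i^A$, the measure $u_{i*}\mu$ is the convolution of the measures $(u_i^A)_*\mu_A$. One factor has norm at most $\delta$ and the others have norm at most one. Hence $\|u_{i*}\mu\|\le\delta$ for all $i$. ∎

**Proof of Theorem 1:** We use three facts about absorption. The first two follow from Sternfeld's theorem.

- A block $A$ with $|A|\ge2$ absorbs any $2|A|$ terms, together with all terms disjoint from $A$.
- A block $\{j,l\}$ absorbs any three terms together with all terms omitting $j$, since on this block the latter are functions of $x_l$. Likewise, it absorbs any two terms together with all terms omitting $j$ or $l$.
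- A block $\{j\}$ absorbs all terms omitting $j$.

In each part below, the assignment contradicts universality by Lemma 2.

(i) Suppose that at most $2d$ terms meet every block. Assign at most $2|A|$ of them to each block $A$. Assign every other term to a block that it misses.

(ii) Suppose that at most $2d-1$ terms contain $j$, and choose $l\ne j$. Assign up to three of them, and all terms omitting $j$, to $\{j,l\}$. If $d\ge4$, assign the remaining terms, of which there are at most $2(d-2)$, to the complementary block.

(iii) Suppose that at most $2\lfloor d/2\rfloor$ terms are full. Partition $[d]$ into pairs and at most one singleton. Assign at most two full terms to each pair. Assign every other term to a block containing a variable that it omits. ∎

### A.2 Typical Systems and Random Configurations

*Type maps* are Borel maps $t_j:[0,1]\to\{1,\dots,m\}$, one for each variable. A value $a$ of variable $j$ has *type* $t_j(a)$.

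Call a system *typical* if its inner functions are strictly monotone and, for every $n$, there are type maps such that the following holds for each $i$.

**(T)** For each $j\in J_i$, let $(a_{js})_s$ and $(b_{js})_s$ be two lists of values of variable $j$, of the same length $n_j\in\{0,\dots,n\}$, none of type $i$. If $\sum_{j,s}\phi_{ij}(a_{js})=\sum_{j,s}\phi_{ij}(b_{js})$, then the lists can be reordered so that $|a_{js}-b_{js}|<1/n$ for all $j,s$.

**Lemma 3 (Typical Systems):** Prescribe a direction of monotonicity for each inner function. In the complete space of systems that are weakly monotone in these directions, the typical systems contain a dense $G_\delta$ set.

**Proof:** For rational $a<b$, the condition $\phi_{ij}(a)\ne\phi_{ij}(b)$ is open and dense. This handles strict monotonicity.

Let $U_n$ be the set of systems for which there are open sets $G_{ij}\subset[0,1]$, pairwise disjoint in $i$ for each $j$, such that (T) holds with "not of type $i$" replaced by "outside $G_{ij}$". Such sets give type maps satisfying (T): set $t_j=i$ on $G_{ij}$, and $t_j=1$ elsewhere. It remains to show that $U_n$ is open and dense.

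The lists outside the sets $G_{ij}$ that cannot be matched as in (T) form a compact set. On that set the difference of the two sums is nonzero, hence bounded away from zero. Thus $U_n$ is open.

For density, take the $G_{ij}$ to be finite unions of short open intervals, disjoint in $i$, whose complementary intervals are also short and have length below $1/n$. Approximate $\phi_{ij}$ by a monotone function that is constant on each complementary interval and linear in between. Choose all the constants to be linearly independent over $\mathbb Q$. Equality of the two sums then forces the two lists to visit each complementary interval equally often, which gives the matching. ∎

For given type maps, let $N_i(x)$ be the number of coordinates of $x$ that have type $i$. Thus $\sum_iN_i(x)=d$. We write $[j,a]$ for a formal symbol attached to the value $a$ of variable $j$, and we add symbols in the free abelian group that they generate.

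**Lemma 4 (Random Configuration):** Let the system be typical. Let $(h_a)_{a\in\Lambda}$ consist of $h_i=u_i$ for $i\le m$, and possibly some coordinate projections. Suppose that this family is not basic, and fix $R\ge2$ and $\delta>0$. Call the words over $\Lambda$ of length at most $R$ *nodes*. The empty word $o$ is the root, and $wa$ is the $a$-child of $w$.

There exist type maps, a Borel sign function $\sigma:[0,1]^d\to\{\pm1\}$, random points $Z^w$, and an event $\Omega$ of probability at least $1-\delta$, with the following properties.

(a) The points in the subtree below any node have the same joint law as those in the subtree of equal height below the root. Each pair $(Z^w,Z^{wa})$ is exchangeable and satisfies $h_a(Z^w)=h_a(Z^{wa})$.

(b) On $\Omega$, $\sigma(Z^{wa})=-\sigma(Z^w)$ for all $w$ and $a$. In particular, $Z^{wa}\ne Z^w$.

(c) Put $\rho_i(w)=\sum_{j\in J_i}\big([j,Z^w_j]-[j,Z^{wi}_j]\big)$. On $\Omega$, for each $i$, any sum of at most three elements $\pm\rho_i(w)$ in which all symbols of type $i$ cancel is zero.

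**Proof:** Take $\mu=\mu^+-\mu^-$ from Lemma 1, with a small $\delta'$ in place of $\delta$. Let $\sigma$ be given by a Hahn decomposition of $\mu$.

Fix $a$. Put $\nu^\pm=h_{a*}\mu^\pm$ and $\nu=\nu^+\wedge\nu^-$, so that $2\|\nu\|=1-\|h_{a*}\mu\|\ge1-\delta'$. Disintegrate $\mu^\pm=\int\mu_t^\pm\,d\nu^\pm(t)$ along $h_a$. The measure

$$\int\big(\mu_t^+\otimes\mu_t^-+\mu_t^-\otimes\mu_t^+\big)\,d\nu(t)$$

is symmetric, has mass at least $1-\delta'$, and has marginals dominated by $|\mu|$. It is carried by pairs with equal values of $h_a$ and opposite signs. Placing the missing mass on the diagonal gives a symmetric coupling of $|\mu|$ with itself.

Draw $Z^o$ from $|\mu|$. Given $Z^w$, draw its children independently from the conditional laws of these couplings. This gives (a), after discarding a null set. For small $\delta'$, the sign changes in (b) all occur with probability at least $1-\delta/2$.

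Now choose $n\ge3$ so large that, with probability at least $1-\delta/2$, any two coordinates of these finitely many points are equal or at least $1/n$ apart. Let $\Omega$ be the intersection of the two events, and use the type maps for this $n$.

Consider a sum as in (c). For each $j$, its positive and negative parts are lists of the same length, at most three, with no value of type $i$. Replacing each $[j,a]$ by $\phi_{ij}(a)$ gives zero, by (a). By (T) the lists match to within less than $1/n$, so on $\Omega$ they match exactly. ∎

For a node $w$ with children, put

$$B_i(w)=N_i(Z^w)+N_i(Z^{wi}).$$

Properties (a), (b) and (c) give

$$\mathbb E\sum_{i\le m}B_i(w)=2d,\qquad B_i(w)\ge1\ \text{ on }\Omega\text{ for every full term } i. \tag{2}$$

Say that $w$ is *pinned at $j$* if the type $i$ of $Z_j^w$ is a full term and $B_i(w)=1$. Then $Z^w_j$ is the only value of type $i$ in the two points $Z^w$ and $Z^{wi}$. In this case put

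$$D_j(w)=\{l:Z_l^w\ne Z_l^{wi}\}.$$

This set contains $j$, since the two $j$th coordinates have different types. It also contains another index, since $u_i$ takes the same value at both points and $\phi_{ij}$ is strictly monotone.

**Lemma 5 (Pinned Nodes):** On $\Omega$, suppose that $w$ and $w'$ are both pinned at $j$, and that $Z_j^w=Z_j^{w'}$ has type $i$. Then $\rho_i(w)=\rho_i(w')$. Consequently $D_j(w)=D_j(w')$, and $Z^w$ agrees with $Z^{w'}$ on this set.

**Proof:** The only symbol of type $i$ cancels in $\rho_i(w)-\rho_i(w')$. Apply (c). ∎

We also use the following observation. If $Y$ is an integer-valued random variable with mean zero, $Y\ge0$ on $\Omega$, and $Y\ge-C$ everywhere, then

$$\mathbb P(\Omega\cap\{Y\ne0\})\le\mathbb E[Y\mathbf 1_\Omega]=-\mathbb E[Y\mathbf 1_{\Omega^c}]\le C\delta. \tag{3}$$

### A.3 Proofs of Theorems 2-4

**Proof of Theorem 2:** Clearly (b) implies (a), and (a) implies (c) by Theorem 1(i). Assume (c). By Lemma 3 it suffices to show that every typical system is basic. Suppose that one is not, and apply Lemma 4 to $u_1,\dots,u_m$ with $R=2$.

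*Every coordinate is pinned.* By (2), the variable $Y=\sum_iB_i(w)-2d$ satisfies the hypotheses of (3) with $C=2d$. For small $\delta$, there is therefore an outcome in $\Omega$ such that, at the root and at all of its children,

$$B_i(w)=1\quad(i\le2d),\qquad B_i(w)=0\quad(i>2d).$$

Fix this outcome. Each of these nodes is pinned at every $j$. Write $D_j=D_j(o)$. Lemma 5 shows that, for every child $a$ of the root,

$$Z_l^a=Z_l^o\quad\Longrightarrow\quad Z^a=Z^o\ \text{ on }D_l. \tag{4}$$

*The sets $D_j$ form an admissible partition.* Let $i$ be the type of $Z^o_j$. The point $Z^i$ differs from $Z^o$ exactly on $D_j$. If $l\notin D_j$, then (4) with $a=i$ gives $D_l\cap D_j=\emptyset$. Since $l\in D_l$, we obtain

$$l\in D_j\iff D_l\cap D_j\ne\emptyset.$$

The relation $l\in D_j$ is therefore symmetric. It is also transitive, because two indices related to $l$ both have $l$ in their sets. Its classes are the sets $D_j$, and each has at least two elements.

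*Conclusion.* By hypothesis, some $J_i$ with $i>2d$ meets every class. Since $B_i(o)=0$, Lemma 4(c) gives $Z^i=Z^o$ on $J_i$. By (4), the two points agree on every class, which contradicts Lemma 4(b). ∎

**Proof of Theorem 3:** Take a typical system of $k$ full terms. Suppose that $u_1,\dots,u_k$ and the $d$ projections $x\mapsto x_{-l}$ are not basic. We show that $k\le3d/2$, which proves the theorem by Lemma 3.

Apply Lemma 4 with $R=2$, and write $\hat l$ for the letter of the $l$th projection. On $\Omega$, the point $Z^{\hat l}$ differs from $Z^o$ exactly in coordinate $l$.

Let $A_j(w)$ be the indicator that $w$ is pinned at $j$, and put $p_j=\mathbb EA_j(o)$. Let $A_{jl}(w)$ be the indicator that $w$ is pinned at $j$ and that $l$ is the least element of $D_j(w)\setminus\{j\}$. Thus $A_j=\sum_{l\ne j}A_{jl}$. We claim that on $\Omega$

$$A_j(o)+\sum_{l\ne j}A_{jl}(\hat l)\le1. \tag{5}$$

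All nodes appearing in (5) have the same $j$th coordinate. By Lemma 5, those that are pinned at $j$ have the same set $D_j$ and agree on it. Hence at most one of the indicators $A_{jl}(\hat l)$ equals one. If it does and the root is also pinned, then $Z^{\hat l}_l=Z^o_l$, which is false. This proves (5).

The left side of (5) has mean $2p_j$ and is always at most $d$. Therefore $2p_j\le1+d\delta$. Next, (2) gives

$$B_i(o)+\mathbf 1\{B_i(o)=1\}\ge2\quad\text{on }\Omega, \tag{6}$$

and exchangeability gives

$$\sum_i\mathbb P(B_i(o)=1)=2\sum_i\mathbb P\big(N_i(Z^o)=1,\ N_i(Z^i)=0\big)=2\sum_jp_j. \tag{7}$$

Summing (6) over $i$ and taking expectations, we obtain

$$2k(1-\delta)\le2d+2\sum_jp_j\le3d+d^2\delta.$$

Let $\delta\to0$. ∎

Theorem 4 requires an obstruction that persists under perturbation.

**Lemma 6 (Stable Obstructions):** Let $a\in\{2,3\}$, and consider at most $a+1$ full terms in $a$ variables. For an open dense set of increasing systems, there is a nonzero measure whose image is zero under every $u_i$ and under every projection omitting a coordinate.

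**Proof:** Coordinate projections of open dense sets are open and dense. We may therefore assume that there are exactly $a+1$ terms, indexed by $0,\dots,a$.

Attach a pair of variables $P_i$ to each term. For $a=2$, take $P_i=\{1,2\}$. For $a=3$, take $P_0=P_1=\{1,2\}$ and $P_2=P_3=\{2,3\}$. We look for values $x_{j0}<\dots<x_{ja}$ of each variable $j$ such that, for each $i$ with $P_i=\{j,l\}$,

$$\phi_{ij}(x_{js})-\phi_{il}(x_{ls})\quad\text{does not depend on }s\in\{0,\dots,a\}. \tag{8}$$

Given such values, sum over the permutations $\pi$ of $\{0,\dots,a\}$ to form

$$\nu=\sum_\pi\operatorname{sgn}(\pi)\,\delta_{(x_{1\pi(1)},\dots,x_{a\pi(a)})}.$$

The atoms are distinct, so $\nu\ne0$. Exchanging $\pi(j)$ and $\pi(l)$ reverses the sign and, by (8), preserves $u_i$. Exchanging $\pi(0)$ and $\pi(j)$ reverses the sign and changes only coordinate $j$. Thus $\nu$ has the required properties.

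It remains to show that the systems for which (8) is solvable have dense interior. Note that (8) consists of $a(a+1)$ equations in $a(a+1)$ unknowns. Let $\iota_s$ be the increasing bijection from $\{1,\dots,a\}$ to $\{0,\dots,a\}\setminus\{s\}$. By inspection, $j\in P_{\iota_s(j)}$.

Given an increasing system and a small $\eta>0$, put $\xi_s=(s+1)\eta$. Replace $\phi_{ij}(x)$ by

$$\phi_{ij}\big((x-(a+2)\eta)_+\big)+\theta_{ij}(x),$$

where $\theta_{ij}$ is continuous and nondecreasing, takes values in $[0,(a+2)\eta]$, and satisfies

$$\theta_{ij}(\xi_s+h)=\xi_s+h\,\mathbf 1\{i=\iota_s(j)\}\qquad(|h|\le\eta/3).$$

The new system tends uniformly to the old one as $\eta\to0$.

Write $x_{js}=\xi_s+h_{js}$ with $|h_{js}|\le\eta/3$. Up to a constant depending on $i$, the expression in (8) equals $0$ when $s=i$, and equals $\pm h_{\iota_s^{-1}(i),s}$ otherwise. So (8) is an invertible linear system on this cube, with solution $h=0$. By Brouwer's fixed point theorem, (8) still has a solution in the cube for every sufficiently close system. ∎

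**Proof of Theorem 4:** Corollary 1 gives the upper bound on $E^\uparrow$. For $F^\uparrow$, use Theorem 3 and replace each $g_l$ by $2d-1$ terms with index set $[d]\setminus\{l\}$. Quasi-all increasing systems for these terms are basic on $[0,1]^{d-1}$. This follows from Theorem 2 when $d\geq3$, and from strict monotonicity when $d=2$.

For the lower bounds, fix a pattern. By Lemma 6, an open dense set of its increasing systems has the following property: every block $A$ of size two or three absorbs any $|A|+1$ or fewer terms containing $A$, together with all terms not containing $A$. Suppose that such a system is basic.

Partition $[d]$ into pairs and at most one triple. These blocks absorb $\lfloor3d/2\rfloor$ full terms in total, and all other terms. By Lemma 2, the pattern has at least $\lfloor3d/2\rfloor+1$ full terms.

Now let $d\ne3$. Any two variables $j,l$ lie together in at least $2d$ terms. Otherwise $\{j,l\}$ would absorb three of these and all other terms, and for $d\ge4$ the complementary block would absorb the remaining $2(d-2)$ or fewer.

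If both $j$ and $l$ lay in exactly $2d$ terms, they would therefore lie in the same terms. Only $2d$ terms would then meet $\{j,l\}$, contrary to Theorem 1(i). So every variable lies in at least $2d$ terms, and all but at most one lie in at least $2d+1$. The total is at least $2d^2+d-1$. ∎

### A.4 Proof of Theorem 5

By Lemma 3, there is a typical system of three full terms in which $\phi_{32}$ is decreasing and the other five inner functions are increasing. Suppose that $u_1,u_2,u_3$ and the two coordinates are not basic.

**Step 1: the case of equality.** Apply Lemma 4 with an arbitrary $R$, using the notation of the proof of Theorem 3. For a node $w$ of length at most $R-2$, put

$$Y_w=\sum_{i=1}^3\big(B_i(w)+\mathbf 1\{B_i(w)=1\}-2\big)+\big(1-A_1(w)-A_1(w\hat2)\big)+\big(1-A_2(w)-A_2(w\hat1)\big).$$

By (2) and (7), $\mathbb EY_w=0$. By (5) and (6), applied at $w$, each of the five brackets is nonnegative on $\Omega$. By (3), for small $\delta$ there is an outcome in $\Omega$ at which all these brackets vanish. At each such node:

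- $B_i(w)\le2$ for every $i$;
- exactly one of $w,w\hat2$ is pinned at $1$, and exactly one of $w,w\hat1$ is pinned at $2$.

Take an ultraproduct of these outcomes as $R\to\infty$. This gives a point $Z^w$, with a sign and with types for its coordinates, for every finite word $w$. The coordinates lie in an ultrapower of $\mathbb R$. Strict monotonicity, the equations $h_a(Z^w)=h_a(Z^{wa})$, Lemma 4(b)-(c), Lemma 5, and the two properties above all carry over, since each instance concerns finitely many points.

**Step 2: anchors.** Form a bipartite graph whose vertices are the values of the first and second coordinates that occur. Its edges are the points $Z^w=(x,y)$, with their signs. We abbreviate the symbols to $[x]$ and $[y]$. A point and its $i$-child differ in both coordinates, by strict monotonicity.

Let $x$ be a vertex of type $i$. By Step 1, some node $w$ with first coordinate $x$ is pinned at $1$. By Lemma 5, the element $\rho_x=\rho_i(w)$ does not depend on the choice of this node. Hence neither do the points $Z^w$ and $Z^{wi}$. We call them the *anchor* and the *target* of $x$. Among the four endpoints of these two edges, only $x$ has type $i$.

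If $Z^{w'}$ is any other edge at $x$, then $w'$ is not pinned at $1$, so $Z^{w'\hat2}$ is the anchor. Thus every other edge at $x$ has the sign opposite to that of the anchor. There is at least one such edge, namely $Z^{w\hat2}$. The same statements hold for the vertices $y$.

**Step 3: hexagons.** Let $x_1$ have type $i$, anchor $(x_1,y_0)$ and target $(x_0,y_1)$. Let $(x_1,y_2)$ be another edge at $x_1$. We claim that there is a vertex $x_2$ with three properties:

- the points $(x_s,y_t)$, $s\ne t$, form a cycle of length six with alternating signs, in which the target is opposite the anchor;
- exactly two vertices of the cycle have type $i$;
- $\phi_{i1}(x_s)-\phi_{i2}(y_s)$ does not depend on $s$.

We call this cycle a *hexagon of $x_1$*.

Choose $w$ with $Z^w=(x_1,y_2)$, and write $Z^{wi}=(x_2,y')$. Put

$$\rho=\rho_i(w)-\rho_{x_1}=[x_0]-[x_2]+[y_1]+[y_2]-[y_0]-[y'].$$

Since $y_2\ne y_0$ and $y_2\neq y'$, we have $\rho\ne0$. By Lemma 4(c), one of $x_2,y_2,y'$ has type $i$. Since $B_i(w)\le2$, only one does; call it $v$. A second application of Lemma 4(c) gives $\rho=\pm\rho_v$.

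The element $\rho_v$ has only two symbols of the second coordinate, so two such symbols must cancel in $\rho$. As $y_0\ne y_1,y_2$ and $y'\ne y_2$, this forces $y'=y_1$. Therefore $v\in\{x_2,y_2\}$ and

$$\pm\rho_v=[x_0]+[y_2]-[x_2]-[y_0].$$

So the anchor and target of $v$ are $(x_0,y_2)$ and $(x_2,y_0)$, in some order.

For every $s\ne t$, the points $(x_s,y_t)$ and $(x_t,y_s)$ are now known to be a parent and its $i$-child. They have equal values of $u_i$, have opposite signs, and differ in both coordinates. The signs alternate at $x_1$ and at $v$ by Step 2, and hence all around the cycle. This proves the claim. By symmetry, the vertices $y$ have hexagons too.

**Step 4: every vertex has degree two.** Suppose that $x_1$ has two non-anchor edges, leading to $y_2$ and $\bar y_2$. The two resulting hexagons share the edges $e=(x_1,y_0)$ and $e'=(x_0,y_1)$. Their vertices $x_2$ and $\bar x_2$ are distinct, by the third property in Step 3.

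At each of $y_0$, $x_0$ and $y_1$, the two hexagons supply two distinct edges of the same sign. By Step 2 these are not anchors. The edge of the other sign is then the anchor, so $e$ is the anchor of $y_0$, and $e'$ is the anchor of $x_0$ and of $y_1$. In particular, we have shown that the anchor of any vertex of degree at least three is also the anchor of its other endpoint.

The edges $(x_1,y_2)$ and $(x_0,y_2)$ have opposite signs, so one of them is the anchor of $y_2$. Neither is the anchor of its other endpoint. Hence $y_2$ has degree two. The same argument applies to $x_2$.

Now follow the hexagon of $y_0$ through the edge $(x_2,y_0)$. It must continue along $(x_2,y_1)$, because $x_2$ has degree two. It must then continue along $e'$, because signs alternate. So the target of $y_0$ is $e'$. In the same way, the targets of $x_0$ and $y_1$ are both $e$.

Each of $x_0,x_1,y_0,y_1$ thus has $e$ and $e'$ as its anchor and target, in some order. By Step 2, each has a type different from the other three. This is impossible with three types. The case of a vertex $y$ is symmetric.

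**Step 5: the contradiction.** By Step 4, any hexagon is a connected component of the graph. It is therefore a hexagon of each of its six vertices. Each type that occurs in it occurs exactly twice, so all three types occur.

The vertex opposite $x_s$ in the cycle is $y_s$, so this pairing is the same for all three types. Hence $\phi_{i1}(x_s)-\phi_{i2}(y_s)$ is independent of $s$ for $i=1,2,3$. For $i=1$, this says that the map $x_s\mapsto y_s$ is increasing. For $i=3$, it says that the map is decreasing. This contradiction proves the representation.

**The classification.** Necessity is Sternfeld's theorem, since all terms with the same singleton index set are functions of one coordinate. For sufficiency, the pattern contains five full terms, or four full terms and a singleton, or three full terms and both singletons. These cases are covered by Kolmogorov's theorem, Corollary 1 and the representation just proved. They use 10, 9 and 8 inner functions respectively. ∎
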